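# Iterating the linear FBSDE of Epstein–Zin asset–liability management: the exact decay of the welfare loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuissi-Kamdem recently attached an explicitly solvable linear forward–backward SDE (FBSDE) to an Epstein–Zin consumption problem with a terminal liability, a Vasicek short rate and a filtered market price of risk. We show that this system is the first step of Newton's method for the price of one unit of utility. Its strategy is feasible but never optimal, and we ask what happens when the step is repeated. In a general complete Brownian market, the iterates converge to the optimum at least geometrically, with a ratio that depends on preferences alone. For CRRA utility they converge doubly exponentially. When the elasticity of intertemporal substitution $\psi$ exceeds one, negative interest rates destroy this doubly exponential convergence. In the Vasicek model with learning, the welfare loss $L_n$ of the $n$-th strategy satisfies, for every horizon,
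$$\lim_{n\to\infty}\frac{\log L_n}{n^2}=-\frac{\log^2(1-1/\psi)}{2\mathcal V}.$$
Here $\mathcal V$ is the largest conditional variance of the log bond price given the filter, under an explicit Gaussian measure.

## 1. Introduction

An investor who owes a future payment has to decide how to consume and invest the surplus. Under the recursive preferences of [2, 3], this decision is governed by a nonlinear backward equation. Complete markets are treated in [16], and incomplete ones in [4, 9, 12, 17]. The verification theorems of [4, 17] allow unbounded coefficients, but their lower bounds exclude Gaussian short rates.

Kuissi-Kamdem [10] takes another route. For a Vasicek rate and an unobservable market price of risk, an additive ansatz produces a *linear* FBSDE, which is solved in closed form. Since the original problem is nonlinear, two questions arise. What does the linear system compute, and what happens if its output is fed back into it?

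We show that feeding it back is policy iteration, or equivalently Newton's method [14], for the problem of buying a given utility at least cost. Geometric rates for policy iteration in continuous time are proved in [8, 13], and quadratic rates in [5, 11], under boundedness or regularity conditions on the data. The preprint [18] studies rates for infinite-horizon diffusions with unbounded coefficients. In portfolio choice, [7] proves convergence for CRRA utility, and [9] gives a fast fixed point iteration for Epstein–Zin utility with bounded coefficients. Unlike these works, we need a complete market. In return we obtain matching upper and lower bounds. We know of no earlier exact rate for a recursive utility problem.

Our contributions are the following.

1. We identify the solution of [10] as the first Newton iterate. Contrary to the main theorem there, it is suboptimal for all parameter values (Proposition 3.3).
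2. We prove convergence with a ratio that does not depend on the market, which may be non-Markovian and have unbounded coefficients. No exponential moment of the market price of risk is required (Theorem 3.5).
3. In the model of [10] with $\psi>1$, we find the exact decay of the welfare loss, including the constant (Theorem 4.1). This is our main result.

Section 2 sets out the model. Section 3 defines the iteration and treats general markets. Section 4 determines the welfare loss. The longer proofs are in the appendices.

## 2. Model and problem formulation

Fix $T>0$ and a multidimensional Brownian motion $I$ with its augmented filtration. We write $\mathbb E_t$ for conditional expectation. Relations between drifts hold $\mathrm dt\otimes\mathrm d\mathbb P$-almost everywhere. The constant $C$ may change from line to line.

### 2.1. The financial market

The market is complete. The short rate $r$ and the market price of risk $\eta$ are progressively measurable, with $\int_0^T(|r_t|+|\eta_t|^2)\,\mathrm dt<\infty$. Put
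$$H=\mathcal E\Big(-\int\eta^\top\mathrm dI\Big),\qquad D_t=e^{-\int_0^tr_s\mathrm ds}H_t .$$
The investor has wealth $x>0$ and an observable liability $K_T$. We assume $\mathbb E[D_T|K_T|]<\infty$ and $\bar x:=x-\mathbb E[D_TK_T]>0$.

A *stream* is a nonnegative progressively measurable process $c$ with $c_T>0$. Here $c_T$ is what remains after the liability is paid. The surplus that finances $c$ is
$$W^c_t=D_t^{-1}\,\mathbb E_t\Big[\int_t^TD_sc_s\,\mathrm ds+D_Tc_T\Big].$$
The stream is *feasible* if $W_0^c\le\bar x$. The wealth it requires is $W^c_t+D_t^{-1}\mathbb E_t[D_TK_T]$, and martingale representation gives the portfolio.

### 2.2. The partial information framework

After filtering, the market of [10] is complete, and $I$ is the innovation process. It is a case of the following *Gaussian model*:
$$\mathrm dr_t=\kappa_r(\mu_r-r_t)\,\mathrm dt+\sigma_r^\top\mathrm dI_t,\qquad \mathrm dm_t=\kappa_R(\mu_R-m_t)\,\mathrm dt+\sigma_m(t)^\top\mathrm dI_t,\qquad \eta_t=\eta^0+\eta^1m_t .$$
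Here $m$ is the Kalman filter and $\kappa_r>0$. The vectors $\sigma_r\ne0$, $\eta^0$ and $\eta^1\ne0$ are constant, and $\sigma_m$ is deterministic and continuous. Put
$$b(v)=(1-e^{-\kappa_rv})/\kappa_r,\qquad \|r\|=\sup_{t\le T}|r_t|.$$
In [10], the log price of the zero-coupon bond maturing at $T$ is $-b(T-t)r_t$ plus a deterministic function.

### 2.3. The Epstein–Zin utility maximisation problem

Let $\delta>0$ be the discount rate and $\gamma>1$ the risk aversion. Set
$$\nu=1-\frac1\gamma,\qquad \lambda=1-\frac1\psi,\qquad \theta=\frac{1-\gamma}{\lambda},\qquad a=\frac{\nu}{\psi-1}.$$
We consider the two regimes of [10]:

- **(EZ)** $\psi>1$, so that $0<\lambda<1$ and $a>0$;
- **(CRRA)** $\gamma\psi=1$, so that $a=-1$.

The aggregator is $f(t,c,v)=\delta e^{-\delta t}\lambda^{-1}c^\lambda((1-\gamma)v)^{1-1/\theta}$. A positive Itô process $G$ is a *certainty equivalent* of $c$ if $G_T=c_T$ and, for some $z$,
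$$\mathrm d\log G=\Big(\frac\delta\lambda\big(1-(c/G)^\lambda\big)+\frac{\gamma-1}2|z|^2\Big)\mathrm dt+z^\top\mathrm dI. \tag{2.1}$$
By Itô's formula, (2.1) says that $V+\int f(t,c,V)\,\mathrm dt$ is a local martingale, where $V_t=e^{-\delta\theta t}G_t^{1-\gamma}/(1-\gamma)$.

Let $\mathcal U(c)$ be the supremum of $G_0$ over all certainty equivalents of $c$, with $\sup\emptyset=0$. The problem is to maximise $\mathcal U$ over feasible streams.

**Remark 2.1.** This extends the usual definition, in the spirit of [6]. Suppose $c$ has a negative utility process $V^c$ of class (D), and let $V$ be as above. Since $f$ is nonincreasing in $v$, the process $(V-V^c)^+$ is a local submartingale. It is bounded by $-V^c$ and vanishes at $T$, so $V\le V^c$. Hence $\mathcal U(c)=((1-\gamma)V_0^c)^{1/(1-\gamma)}$.

## 3. Main results

### 3.1. Reduction to the price of utility

As in contract theory [15], we treat $G$ as a state and study the price $W^c/G$ of one unit of it. Put
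$$\Lambda_t=(e^{\delta t/\lambda}D_t)^\nu .$$
For an Itô process $Y$, define $\mathcal GY$ by requiring $\Lambda Y+\int\Lambda\,\mathcal GY\,\mathrm dt$ to be a local martingale. The operator $\mathcal G$ is linear.

To a positive Itô process $p$ we attach
$$w=p^\nu,\qquad k=\delta^\psi p^{\psi-1}=\delta^\psi w^{1/a},$$
and the processes $\rho,\omega$ defined by
$$\mathrm d\log(e^{\delta t/\lambda}Dp)=\Big(\frac k{\psi-1}-\rho-\frac\nu2|\omega|^2\Big)\mathrm dt+\omega^\top\mathrm dI. \tag{3.1}$$
These four processes inherit any superscript of $p$. Itô's formula gives
$$\mathcal Gw=(\nu\rho-ak)w. \tag{3.2}$$
We call $p$ a *supersolution* if $\rho\ge0$ and $p_T\ge1$.

**Lemma 3.1.** *Let $W_0^c<\infty$, let $G$ satisfy (2.1) with $G_T=c_T$, and put $\chi=c/W^c$. Then $p=W^c/G$ is a supersolution, and*
$$\rho=\Big(\chi-\frac1\lambda\chi^\lambda k^{1/\psi}+\frac k{\psi-1}\Big)+\frac\gamma2\Big|z+\frac\omega\gamma\Big|^2. \tag{3.3}$$
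*The first bracket is nonnegative and vanishes only when $\chi=k$. Moreover,*
$$\mathcal Gw\ge\nu w\Big(\chi-\frac\delta\lambda(c/G)^\lambda\Big). \tag{3.4}$$

*Proof.* The process $DW^c+\int Dc\,\mathrm dt$ is a martingale, and $\log(DW^c)$ has volatility $\omega+z$. So $\log(DW^c)$ has drift $-\chi-\frac12|\omega+z|^2$. Subtract (2.1), use $\delta(c/G)^\lambda=\chi^\lambda k^{1/\psi}$, and compare with (3.1). This gives (3.3).

The bracket vanishes at $\chi=k$, and its derivative in $\chi$ is $1-(k/\chi)^{1/\psi}$. Finally, (3.4) follows from (3.2) and (3.3). ∎

### 3.2. Solution to the optimisation problem by iteration

Given a guess $p$ for the price, (3.3) suggests the controls $z=-\omega/\gamma$ and $c/G=kp$. Define
$$\varphi^{[p]}_t=\exp\Big(\int_0^t\Big(\frac{\delta-k_s}\lambda+\frac{\gamma-1}{2\gamma^2}|\omega_s|^2\Big)\mathrm ds-\frac1\gamma\int_0^t\omega_s^\top\mathrm dI_s\Big).$$
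Let $c^{[p]}=kp\,\varphi^{[p]}$ on $[0,T)$ and $c^{[p]}_T=\varphi_T^{[p]}$. By (2.1), $\varphi^{[p]}$ is a certainty equivalent of $c^{[p]}$. The iteration is
$$p^0\equiv1,\qquad p^{n+1}=\frac{W^{c^{[p^n]}}}{\varphi^{[p^n]}},\qquad c^{n+1}=\frac{\bar x}{p_0^{n+1}}\,c^{[p^n]}. \tag{3.5}$$
Each step solves a linear forward equation and a linear backward equation, coupled through the budget. Each $c^n$ costs exactly $\bar x$.

For $p^0$ we have $k=\delta^\psi$ and $\omega=-\eta$. Thus $\varphi^{[1]}$ is the process $\varphi$ of [10], $\bar x/p_0^1$ is its constant $\widetilde x$, and $c^1$ is its strategy.

**Assumption 3.2.** *We have $p_0^1<\infty$, and $\Lambda w^1$ is of class (D).*

This is assumed from now on. It holds in the Gaussian model for every $T$, by Lemma 4.3. It also holds whenever $r$ is bounded below, whatever $\eta$ is. Indeed, $p^1$ is then bounded by (A.1) below, and $\Lambda\le C\sup_tH_t^\nu$, which is integrable.

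**Proposition 3.3.**

1. *There is a supersolution $p^*$ with $\rho^*=0$ and $p_T^*=1$ that lies below every supersolution.*
2. *The optimal value is $\bar x/p_0^*$. It is attained by $c^*=(\bar x/p_0^*)\,c^{[p^*]}$.*
3. *The iteration is well defined. For $n\ge1$, $p^*\le p^{n+1}\le p^n$ and $\mathcal U(c^n)\ge\bar x/p_0^n$.*
4. *If $p^1_0=p_0^*$, then $r+|\eta|^2/(2\gamma)$ is constant. In the Gaussian model, $\mathcal U(c^1)=\bar x/p_0^1<\bar x/p^*_0$.*

The proof is in Appendix A. The equation $\rho^*=0$ is not new: it is a form of the complete-market equation of [16] and of the dual equation of [12].

**Remark 3.4.** The verification argument in [10] treats the initial value $Y_0$ of the auxiliary BSDE as independent of the strategy. The generator of that BSDE contains the controlled wealth, so $Y_0$ does depend on it. The gap in part 4 does not come from our larger class of streams: in the Gaussian model, $c^*$ has a utility process of class (D). See the end of the proof of Lemma 4.3.

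**Theorem 3.5.**

1. *In regime (EZ), let $C_0=\nu\delta^\psi/\lambda$ and $q=1-\nu^2/(\psi-1/\gamma)$. Then*
$$0\le w^n-w^*\le e^{C_0T}q^{n-1}w^1\qquad(n\ge1).$$

2. *In regime (EZ), put*
$$\mathcal T_N=\mathbb E\int_0^T\Lambda_t\,(\lambda^Np_t^1)^{\psi-1/\gamma}\,\mathbf 1_{\{\lambda^Np_t^1>1\}}\,\mathrm dt .$$
*There is $C$ such that, for all integers $N\ge0$, $l\ge1$ and $n\ge N+Cl^2$,*
$$w_0^n-w_0^*\le C^l\big(e^{-2^l}+\mathcal T_N\big).$$

3. *In regime (CRRA), $p^{n+1}/p^*\le(p^n/p^*)^{1/\gamma}$ for $n\ge1$. Moreover, there are $C$ and $\vartheta>1$, depending only on $\gamma$, such that $w^n-w^*\le Ce^{-\vartheta^n}w^1$.*

The proof is in Appendix B. It compares suitable combinations of consecutive iterates, and needs no estimate of their volatilities.

## 4. Utility loss

As in [10], we measure a loss as a fraction of initial wealth. Let $L_n$ be the fraction that an optimising investor can give up and still attain $\mathcal U(c^n)$. By Proposition 3.3,
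$$L_n=\frac{\bar x-p_0^*\,\mathcal U(c^n)}{x}\le\frac{\bar x}{x}\Big(1-\frac{p_0^*}{p_0^n}\Big)\le\frac{\bar x}{x}\,\frac{w_0^n-w_0^*}{\nu w_0^*}. \tag{4.1}$$
So the loss is doubly exponentially small in regime (CRRA). In regime (EZ) with $r$ bounded below, $\mathcal T_N=0$ for large $N$. Then $L_n\le\exp(-e^{\varepsilon\sqrt n})$ for some $\varepsilon>0$ and all large $n$.

The rest of this section concerns the Gaussian model. Define
$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\mathcal E\Big(-\nu\int\eta^\top\mathrm dI\Big)_T,\qquad \frac{\mathrm d\widehat{\mathbb P}}{\mathrm d\mathbb P}=\frac{H_T^\nu}{\mathbb E[H_T^\nu]}.$$
Novikov's condition holds on short intervals, so $\mathbb Q$ is a probability. Under $\mathbb Q$ the pair $(r,m)$ solves a linear SDE. The density $\mathrm d\widehat{\mathbb P}/\mathrm d\mathbb Q$ is proportional to $\exp(-\frac{\nu}{2\gamma}\int_0^T|\eta_t|^2\mathrm dt)$, the exponential of a concave quadratic functional. Hence $(r,m)$ is also a continuous Gaussian process under $\widehat{\mathbb P}$. Put
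$$\varsigma_t^2=\widehat{\operatorname{Var}}(r_t\mid m_t)=\min_{\varrho\in\mathbb R}\widehat{\operatorname{Var}}(r_t-\varrho m_t),\qquad \mathcal V=\sup_{0\le t\le T}b(T-t)^2\varsigma_t^2 .$$

**Theorem 4.1.** *In the Gaussian model, for all $\gamma>1$, $\psi>1$ and $T>0$,*
$$\lim_{n\to\infty}\frac{\log L_n}{n^2}=-\frac{\log^2(1-1/\psi)}{2\mathcal V},$$
*where the right side is $-\infty$ if $\mathcal V=0$.*

**Remark 4.2.** Since $\widehat{\mathbb P}\sim\mathbb P$, we have $\mathcal V>0$ as soon as some $\sigma_m(t)$ is not a multiple of $\sigma_r$. This covers the numerical example of [10]. If $\sigma_m\equiv0$, as in the benchmark without learning, then
$$\mathcal V=\frac{|\sigma_r|^2}{2\kappa_r}\max_{t\le T}\,b(T-t)^2(1-e^{-2\kappa_rt})>0.$$
The exponent depends on neither $\delta$, $x$ nor the liability.

The mechanism is simple. When rates are very negative, $p^1$ is about as large as the bond price. Far above a root, Newton's method for the power $p^\psi$ only multiplies $p$ by $\lambda$. After $n$ steps the strategy therefore still overconsumes where the bond price exceeds $\lambda^{-n}$, unless a large Sharpe ratio makes utility cheap. This exception explains the conditioning on $m_t$.

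The next three lemmas make this precise. They are proved in Appendix C.

**Lemma 4.3.** *In both regimes there are $C,\varepsilon_1>0$ such that*
$$e^{-b(T-t)r_t-C(1+m_t^2)}\le p_t^1\le C\max_{0\le v\le T-t}e^{-b(v)r_t-\varepsilon_1vm_t^2},\qquad H_t^\nu\le e^{C(1+m_t^2)}\,\mathbb E_t[H_T^\nu].$$
*Assumption 3.2 holds. In regime (EZ), $k^*_t\le C(1+|r_t|)$.*

**Lemma 4.4.** *In regime (EZ) there are $C_2,C_3$, depending only on $\gamma$ and $\psi$, such that in the setting of Lemma 3.1,*
$$w_0-w_0^*\ge\frac1{1+T}\,\mathbb E\Big[\Lambda_T\,e^{-C_2\int_0^Tk^*_t\mathrm dt}\int_0^T\mathbf 1_{\{\chi_t\ge C_3(1+k_t^*)\}}\,\mathrm dt\Big].$$

**Lemma 4.5.** *In regime (EZ), fix $0<t_2<t_3<T$, $\lambda'\in(0,\lambda)$, $\varepsilon>0$ and $\Delta\ge1$. Put*
$$R_n=\frac{n\,(\log(1/\lambda')+\varepsilon)}{b(T-t_3)}.$$
*For all large $n$ and all $t\le t_2$, we have $p_t^n\ge e^{\varepsilon n/2}$ on the event $\Omega_t^n=\{(r_t+R_n)^2+m_t^2\le\Delta^2\}$.*

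*Proof of Theorem 4.1.*

**Upper bound.** Let $O_t^N=\{\lambda^Np_t^1>1\}$, with $N$ large. On this event, Lemma 4.3 provides $v\le T-t$ with
$$-b(v)r_t-\varepsilon_1vm_t^2\ge N|\log\lambda|-C>0.$$
The function $b$ is increasing and $b(v)\le v$. Hence
$$b(T-t)|r_t|\ge N|\log\lambda|-C\quad\text{and}\quad m_t^2\le|r_t|/\varepsilon_1\qquad\text{on }O_t^N. \tag{4.2}$$

Fix $\varepsilon\in(0,1)$. Lemma 4.3, (4.2) and Hölder's inequality give
$$\mathcal T_N\le C\int_0^T\widehat{\mathbb E}\big[e^{C\|r\|}\mathbf 1_{O_t^N}\big]\mathrm dt\le C_\varepsilon\sup_t\widehat{\mathbb P}(O_t^N)^{1-\varepsilon}.$$
Here $\|r\|$ has Gaussian tails by Fernique's theorem.

The covariances are continuous in $t$. A finite cover of $[0,T]$ therefore yields a bounded function $\varrho_t$ with
$$b(T-t)^2\,\widehat{\operatorname{Var}}(r_t-\varrho_tm_t)\le\mathcal V+\varepsilon .$$
For large $N$, uniformly in $t$, (4.2) implies $b(T-t)|r_t-\varrho_tm_t|\ge(1-\varepsilon)N|\log\lambda|$ on $O_t^N$. The means of these Gaussian variables are bounded, so
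$$\limsup_{N\to\infty}\frac{\log\mathcal T_N}{N^2}\le-\frac{(1-\varepsilon)^3\log^2\lambda}{2(\mathcal V+\varepsilon)}.$$
Apply part 2 of Theorem 3.5 with $l=\lceil3\log_2n\rceil$ and $N=n-\lceil Cl^2\rceil$. Then use (4.1) and let $\varepsilon\downarrow0$.

**Lower bound.** Assume $\mathcal V>0$. The set of times at which $m_t$ is deterministic is a closed interval $[0,t_*]$. The function $\varsigma$ is continuous on $[0,t_*]$ and on $(t_*,T]$, so it is left-continuous. Choose $t_3\in(0,T)$ with $\varsigma_{t_3}>0$, and then $0<t_1<t_2<t_3$ such that $\underline\varsigma:=\inf_{[t_1,t_2]}\varsigma>0$.

Write $r_t=r_t'+\varsigma_t\zeta_t$, where $r_t'=\widehat{\mathbb E}[r_t\mid m_t]$ and $\zeta_t$ is standard normal and independent of $m_t$. Choose $\Delta\ge4$ so that $\widehat{\mathbb P}(|r_t'|\vee|m_t|\le\Delta/4)\ge\frac12$ for all $t$. Take $\lambda'$, $\varepsilon$ and $\Omega^n_t$ as in Lemma 4.5. For $t\in[t_1,t_2]$,
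$$\widehat{\mathbb P}(\Omega_t^n)\ge\tfrac12\,\widehat{\mathbb P}(|\varsigma_t\zeta_t+R_n|\le1)\ge C^{-1}e^{-(R_n+1)^2/(2\underline\varsigma^2)}. \tag{4.3}$$

For $n\ge2$, the stream $c^n$ has
$$\chi=k^{n-1}p^{n-1}/p^n\ge k^n .$$
On $\Omega_t^n$, Lemma 4.5 makes this exponentially large in $n$, while $k_t^*\le Cn$. So for large $n$, the indicator in Lemma 4.4 equals one on $\Omega_t^n$. For every certainty equivalent $G$ of $c^n$, Lemmas 4.3 and 4.4 now give
$$\Big(\frac{\bar x}{G_0}\Big)^\nu-w_0^*\ge\frac1C\int_{t_1}^{t_2}\widehat{\mathbb E}\big[e^{-C\|r\|}\mathbf 1_{\Omega^n_t}\big]\mathrm dt\ge\frac{e^{-Cn^{3/2}}}C\int_{t_1}^{t_2}\Big(\widehat{\mathbb P}(\Omega_t^n)-\widehat{\mathbb P}(\|r\|>n^{3/2})\Big)\mathrm dt .$$
The last probability is at most $Ce^{-n^3/C}$, which is negligible against (4.3).

The right side does not depend on $G$, so we may replace $G_0$ by $\mathcal U(c^n)$. The equality in (4.1) shows that
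$$L_n\ge C^{-1}\min\big\{1,\ (\bar x/\mathcal U(c^n))^\nu-w_0^*\big\}.$$
Therefore
$$\liminf_{n\to\infty}\frac{\log L_n}{n^2}\ge-\frac{(\log(1/\lambda')+\varepsilon)^2}{2\,b(T-t_3)^2\,\underline\varsigma^2}.$$
Let $\varepsilon\downarrow0$, $\lambda'\uparrow\lambda$ and $t_1,t_2\uparrow t_3$. Optimising over $t_3$ completes the proof. ∎

## Appendix A. Proof of Proposition 3.3

We use one comparison principle throughout.

**Lemma A.1.** *Let $Y$ be an Itô process such that $Y_T\le0$, $\Lambda Y^+$ is of class (D), and $\mathcal GY\le0$ on $\{Y>0\}$. Then $Y\le0$.*

*Proof.* By Tanaka's formula, $\Lambda Y^+$ is a local submartingale. It is of class (D) and vanishes at $T$. ∎

**Part 1, regime (CRRA).** Here (3.2) reads $\mathcal Gw=\nu\rho w+\delta^\psi$. By Fatou's lemma, every supersolution satisfies
$$\Lambda_tw_t\ge\mathbb E_t\Big[\Lambda_T+\delta^\psi\int_t^T\Lambda_s\,\mathrm ds\Big].$$
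The right side is finite because $p^1$ is a supersolution. We define it to be $\Lambda_tw_t^*$.

**Part 1, regime (EZ).** By Assumption 3.2, $\Lambda_T$ is integrable. Put
$$g_j(t,y)=y^+\min\{a\delta^\psi(y^+/\Lambda_t)^{1/a},\,j\}.$$
This function is Lipschitz in $y$, and nondecreasing in $y$ and $j$. Picard iteration in $L^1$ solves
$$Y_t^j=\mathbb E_t\Big[\Lambda_T-\int_t^Tg_j(s,Y^j_s)\,\mathrm ds\Big].$$
Lemma A.1 gives $0\le Y^{j+1}_t\le Y^j_t\le\mathbb E_t[\Lambda_T]$. Let $Y$ be the limit.

Stop when $\Lambda_t^{-1}+\mathbb E_t[\Lambda_T]$ reaches $i$, or at $T$. Almost surely, this time equals $T$ for large $i$. Bounded convergence up to these times shows that $Y-\int a\delta^\psi(Y/\Lambda)^{1/a}Y\,\mathrm dt$ is a local martingale; we take the continuous version.

The process $Y\exp(-\int a\delta^\psi(Y/\Lambda)^{1/a}\mathrm dt)$ is a nonnegative local martingale with positive terminal value, so $Y>0$. Set $w^*=Y/\Lambda$. Then $\rho^*=0$, and $\Lambda w^*$ is of class (D). For any supersolution,
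$$\mathcal G(w^*-w)\le-a(k^*w^*-kw)\le0\quad\text{on }\{w^*>w\}.$$
Lemma A.1 gives $w^*\le w$.

**Parts 2 and 3.** By Lemma 3.1 and part 1, $G_0\le W_0^c/p_0^*$ for every stream and every certainty equivalent. Next, adding $\mathrm d\log\varphi^{[p]}$ to (3.1) gives
$$D\varphi^{[p]}p=p_0\,\mathcal E\Big(\nu\int\omega^\top\mathrm dI\Big)e^{-\int(k+\rho)\mathrm dt}=p_0^{1-\nu}\Lambda w\,e^{-\int((1+a)k+(1-\nu)\rho)\mathrm dt}. \tag{A.1}$$
For a supersolution $p$, the process $D\varphi^{[p]}p+\int Dc^{[p]}\mathrm dt$ is thus a nonnegative local supermartingale. Hence $W^{c^{[p]}}\le p\,\varphi^{[p]}$.

Taking $p=p^*$ proves part 2. Taking $p=p^n$, and using Lemma 3.1 inductively, proves part 3.

**Part 4.** In both regimes, $\mathcal G(w^1-w^*)\ge-(1+a)k^1(w^1-w^*)$. So $\Lambda(w^1-w^*)e^{-(1+a)\int k^1\mathrm dt}$ is a nonnegative supermartingale.

If $p_0^1=p_0^*$, it follows that $p^1=p^*$ and $\rho^1=0$. By Lemma 3.1, $\delta^\psi/p^1=\chi=k^1$, and so $p^1\equiv1$. Equation (3.1) then becomes
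$$r+\frac{|\eta|^2}{2\gamma}=\frac{\delta\psi-\delta^\psi}{\psi-1}.$$
This is impossible in the Gaussian model, where $r_t$ is unbounded above.

Finally, the definition of $\varphi^{[p]}$ gives
$$e^{-\delta\theta t}(\varphi^{[p]})^{1-\gamma}=\mathcal E\Big(\nu\int\omega^\top\mathrm dI\Big)e^{-\theta\int k\,\mathrm dt}. \tag{A.2}$$
For $p\equiv1$ in the Gaussian model, this process is of class (D). Remark 2.1 yields $\mathcal U(c^1)=\bar x/p_0^1$. ∎

## Appendix B. Proof of Theorem 3.5

Fix $n\ge1$, drop the superscript $n$, and put
$$u=u^n:=w\,p^{n+1}/p^n .$$
Then $u\le w$, $u_T=1$ and $w^{n+1}=u^\nu w^{1-\nu}$. Insert (A.1) into the martingale $D\varphi^{[p]}p^{n+1}+\int Dc^{[p]}\mathrm dt$. This gives
$$\mathcal Gu=k\big(w-(1+a)u\big)-(1-\nu)\rho u. \tag{B.1}$$

For $s\in(0,1]$, put $F^s=\nu u+(1-\nu)sw$ and $\bar s=\nu+(1-\nu)s$. By (3.2) and (B.1),
$$\mathcal GF^s=\nu(1-\nu)\rho\,(sw-u)+k\big(\bar sw-(1+a)F^s\big). \tag{B.2}$$
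The unknown residual $\rho\ge0$ can therefore be discarded wherever $u\ge sw$. The inequality of arithmetic and geometric means, together with $u\le w$, gives
$$s^{1-\nu}w^{n+1}\le F^s\le\bar sw. \tag{B.3}$$

Call an Itô process $h$ *excessive* if $h\ge0$ and $\mathcal Gh\ge0$. Recall that $\mathcal Gw^*=-ak^*w^*$. In each use of Lemma A.1 in this appendix, $Y_T\le0$ and $Y^+\le w^1$. So only the sign of $\mathcal GY$ needs checking.

**Lemma B.1.** *Let $h$ be excessive and $A\ge0$.*

1. *In regime (EZ), let $a'=\min\{a,1\}$ and $q'=1-\nu a'/(1+a')$. If $w^n\le(1+A)w^*+h$, then $w^{n+1}\le(1+q'A)w^*+qh$.*
2. *In regime (EZ), let $A_0=\lambda^{-1}(1-\lambda^\nu)^{-a}$. If $w^n\le A_0w^*+h$, then $w^{n+1}\le A_0w^*+\lambda^\nu h$.*
3. *In both regimes there is $M=M(\gamma,\psi)\ge1$ with the following property. If $A\le1$ and $w^n\le(1+A)w^*+h$, then $w^{n+1}\le(1+MA^2)w^*+3h$.*

*Proof.* (1) Let $B=1+A/(1+a')$ and $Y=u-Bw^*-h/(1+a)$. On $\{Y>0\}$ we have $w>Bw^*$, so $k^*\le B^{-1/a}k$. By (B.1),
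$$\mathcal GY\le kw^*\big(1+A-B-aB(1-B^{-1/a})\big)\le0 .$$
The last step uses $aB(1-B^{-1/a})\ge a'(B-1)$. Thus $Y\le0$. Now use $w^{n+1}\le\nu u+(1-\nu)w$ and $q=1-\nu a/(1+a)$.

(2) Take $s=\lambda$, for which $\bar s=(1+a)\lambda$. Let $Y=F^\lambda-\lambda^{1-\nu}A_0w^*-\lambda h$. On $\{Y>0\}$ we have $F^\lambda>\lambda w$, and hence $u>\lambda w$. We also have $w>\lambda A_0w^*$ there, and hence $(1-\lambda^\nu)k\ge k^*$. By (B.2),
$$\mathcal GY\le\lambda^{1-\nu}A_0w^*\big(ak^*-(1+a)(1-\lambda^\nu)k\big)\le0 .$$
Thus $Y\le0$, and (B.3) gives the claim.

(3) The function $\Xi(y)=y^{1+1/a}-(1+a)y^{1/a}+a$ has $\Xi(1)=\Xi'(1)=0$. So there is $M_1\ge0$ such that $\Xi(y)\le M_1A^2$ whenever $A\le1$ and $1\le y\le1+2A$. Put
$$s=(1+2A)^{-1/\nu},\qquad Y=F^s-\bar s(1+M_1A^2)w^*-2h .$$
On $\{Y>0\}$, (B.3) gives $w>w^*+2h$. Hence $h<Aw^*$ and $y:=w/w^*\le1+2A$. It follows that $u/w\ge p^*/p^n\ge s$. In both regimes, $1+a\ge0$ and $(1+a)y^{1/a}-a\ge1$. So (B.2) gives
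$$\mathcal GY\le\bar s\,k^*w^*\Big(\Xi(y)-M_1A^2\big((1+a)y^{1/a}-a\big)\Big)\le0 .$$
Thus $Y\le0$, and
$$w^{n+1}\le F^1=F^s+(1-\bar s)w\le\big(1+M_1A^2+(1-\bar s)A\big)w^*+3h .$$
Since $1-\bar s\le2A/\nu$, we may take $M=M_1+2/\nu$. ∎

The next lemma handles states in which $p^*$ is extremely small, as happens when the Sharpe ratio is large.

**Lemma B.2.** *In regime (EZ), let $\beta=1+1/(2a)$. There is $\varepsilon_0\in(0,1)$, depending only on $\gamma,\psi,\delta,T$, with the following property. Let $\xi$ be excessive, and suppose that*
$$J_t=\Lambda_t^{-1}\,\mathbb E_t\int_t^T\Lambda_s\xi_s^{1+1/a}\mathbf 1_{\{\xi_s>1\}}\,\mathrm ds$$
*has $J_0<\infty$. If $A\ge2^a$, $0<\varepsilon\le\varepsilon_0$ and $w^n\le A(w^*+J)+\varepsilon\xi$, then*
$$w^{n+i}\le4A(w^*+J)+\varepsilon^\beta\xi\qquad\text{whenever }\gamma^i\ge\log_2(2\varepsilon^{1-\beta}).$$

*Proof.* By monotonicity, the assumed bound holds for every $w^j$ with $j\ge n$. Let $C_1=\delta^\psi(1+2/a)^{1+1/a}$ and
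$$Y=u^j-A(w^*+J)-C_1\varepsilon^{1+1/a}\big(J+(T-t)\xi\big).$$
On $\{Y>0\}$ we have $k^j\ge2k^*$. So (B.1) gives
$$\mathcal G(u^j-Aw^*)\le k^j\big(w^j-(1+a/2)A(w^*+J)\big).$$
Where the right side is positive, the assumed bound forces $w^j\le(1+2/a)\varepsilon\xi$. The right side is therefore at most $C_1(\varepsilon\xi)^{1+1/a}$. On the other hand, $\mathcal GJ\ge0$ and
$$\mathcal G\big(J+(T-t)\xi\big)\ge\xi^{1+1/a}\mathbf 1_{\{\xi>1\}}+\xi\ge\xi^{1+1/a}.$$
Lemma A.1 gives $Y\le0$. If $\varepsilon_0$ is small enough, then for all $j\ge n$,
$$u^j\le U:=2A(w^*+J)+\tfrac12\varepsilon^\beta\xi .$$
Hence $w^{j+1}/U\le(w^j/U)^{1/\gamma}$. Since $w^n/U\le2\varepsilon^{1-\beta}$, we get $w^{n+i}\le2U$. ∎

*Proof of Theorem 3.5.*

**Part 1.** For the first stream, $c/G=\delta^\psi$. So (3.4) gives $\mathcal Gw^1\ge-C_0w^1$, and $e^{-C_0t}w^1$ is excessive. Iterate Lemma B.1(1) with $A=0$ and $h=e^{C_0(T-t)}w^1$.

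**Part 2.** We may assume $\mathcal T_N<\infty$. Take $\xi=\lambda^{\nu N}e^{-C_0t}w^1$ in Lemma B.2. Then $J_0\le\mathcal T_N$, because $\nu(1+1/a)=\psi-1/\gamma$. We proceed in four stages, with constants independent of $N$ and $l$.

- Since $w^1\le e^{C_0T}\lambda^{-\nu N}\xi$, after $N+O(1)$ uses of Lemma B.1(2) the iterate is at most $A_0w^*+\varepsilon_0\xi$.
- Apply Lemma B.2 $O(l)$ times, starting from $A=\max\{A_0,2^a\}$. Each application takes $O(l)$ steps. The iterate is then at most $C^lw^*+h$, where $h=C^lJ+e^{-2^l}\xi$ is excessive.
- After $O(l)$ uses of Lemma B.1(1), it is at most $(1+(eM)^{-1})w^*+h$.
- After $l$ uses of Lemma B.1(3), it is at most $(1+e^{-2^l})w^*+3^lh$.

Evaluate at $t=0$, and use monotonicity in $n$.

**Part 3.** Here $kw=\delta^\psi$ and $1+a=0$. So (B.1) gives $\mathcal G(u^n-w^*)\le0$. By Lemma A.1, $u^n\le w^*$, which is the first claim.

Let $A=(eM)^{-1}$. The tangent to the concave function $y\mapsto y^{\gamma^{-j}}$ at $(1+A)^{\gamma^j}$ shows that
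$$y^{\gamma^{-j}}\le1+A+(1+A)^{1-\gamma^j}(y-1)\qquad(y\ge1).$$
Take $y=w^1/w^*$. Then $w^{j+1}\le(1+A)w^*+h$, where $h=(1+A)^{1-\gamma^j}(w^1-w^*)$ is excessive by (3.2). After $j$ uses of Lemma B.1(3),
$$w^{2j+1}-w^*\le\big(e^{-2^j}+3^j(1+A)^{1-\gamma^j}\big)w^1 .$$
This proves the second claim for any $1<\vartheta<\min\{2,\gamma\}^{1/2}$. ∎

## Appendix C. Proofs of Lemmas 4.3–4.5

*Proof of Lemma 4.3.* By (A.1) with $p\equiv1$, we have $p_t^1=\delta^\psi\int_t^T\Theta(t,s)\,\mathrm ds+\Theta(t,T)$, where
$$\Theta(t,s)=\mathbb E_t^{\mathbb Q}\exp\Big(-\int_t^s\Big(r_v+\frac{|\eta_v|^2}{2\gamma}+\frac{\delta^\psi-\delta}\lambda\Big)\mathrm dv\Big).$$
With the $\mathbb Q$-Brownian motion $I^{\mathbb Q}=I+\nu\int\eta\,\mathrm dt$,
$$\int_t^sr_v\,\mathrm dv=b(s-t)r_t+\int_t^sb(s-v)\big((\kappa_r\mu_r-\nu\sigma_r^\top\eta_v)\,\mathrm dv+\sigma_r^\top\mathrm dI_v^{\mathbb Q}\big).$$
Also $m_v=\Phi(v,t)m_t+\widetilde m_v$ for $v\ge t$. Here $\Phi$ is deterministic, bounded, and bounded away from zero. Under $\mathbb Q$, the process $\widetilde m$ is Gaussian and independent of the past at time $t$, with bounded mean and variance.

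Jensen's inequality now gives the lower bound for $\Theta(t,T)$, and hence for $p^1$. It also gives
$$\frac{\mathbb E_t[H_T^\nu]}{H_t^\nu}=\mathbb E_t^{\mathbb Q}\,e^{-\frac\nu{2\gamma}\int_t^T|\eta_v|^2\mathrm dv}\ge e^{-C(1+m_t^2)}.$$

For the upper bound, absorb the term linear in $\eta$ into the quadratic term, and use $\eta^1\neq0$. The Cauchy–Schwarz inequality then gives, for every small $\varepsilon>0$,
$$\Theta(t,s)\le Ce^{-b(s-t)r_t}\Big(\mathbb E_t^{\mathbb Q}\,e^{-2\varepsilon\int_t^sm_v^2\mathrm dv}\Big)^{1/2}.$$
We have $m_v^2\ge\frac12\Phi(v,t)^2m_t^2-\widetilde m_v^2$. By Jensen's inequality in time, $\mathbb E^{\mathbb Q}\exp(2\varepsilon\int_t^s\widetilde m_v^2\,\mathrm dv)\le C$ for small $\varepsilon$. This proves the upper bound.

Since $\mathbb P(\sup_tH_t>y)\le1/y$, Hölder's inequality and Fernique's theorem give
$$\mathbb E\big[e^{C\|r\|}\sup_tH_t^\nu\big]<\infty\qquad\text{for every }C. \tag{C.1}$$
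Thus $\Lambda$ and $\Lambda w^1$ are of class (D).

In regime (EZ), take $p=(A\sqrt{1+r^2})^{1/(\psi-1)}$ with $A\ge1$. The drift and volatility of $\log p$ are bounded and do not depend on $A$. Since $\nu<1$, (3.1) gives $\rho\ge k/(\psi-1)+r-C$. So $p$ is a supersolution for large $A$, and $k^*\le\delta^\psi A\sqrt{1+r^2}$.

Finally, for $p=p^*$ the process (A.2) equals $\Lambda w^*e^{-(a+\theta)\int k^*\mathrm dt}/w_0^*$. It is of class (D), by (C.1) in regime (EZ) and because $a+\theta=0$ in regime (CRRA). This justifies Remark 3.4. ∎

*Proof of Lemma 4.4.* Put
$$\tau=\inf\{t:w_t\ge2w_t^*\}\wedge T,\qquad C_2=(1+a)2^{1/a},\qquad \Gamma=\Lambda e^{-C_2\int k^*\mathrm dt}.$$
Before $\tau$, (3.2) and the mean value theorem give
$$\mathcal G(w-w^*)\ge\nu\rho w^*-C_2k^*(w-w^*).$$
So $\Gamma(w-w^*)+\nu\int\Gamma\rho w^*\mathrm dt$, stopped at $\tau$, is a nonnegative supermartingale. The process $\Gamma w^*$ is also a supermartingale, since $C_2\ge a$, and its terminal value is $\Gamma_T$. On $\{\tau<T\}$ we have $w_\tau-w^*_\tau\ge w_\tau^*$. Hence
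$$w_0-w_0^*\ge\mathbb E\Big[\Gamma_T\Big(\mathbf 1_{\{\tau<T\}}+\nu\int_0^\tau\rho_t\,\mathrm dt\Big)\Big].$$

Let $C_3=\max\{2/\nu,\ 2^{1/a}(2/\lambda)^\psi\}$. Before $\tau$ we have $k\le2^{1/a}k^*$. If also $\chi\ge C_3(1+k^*)$, then (3.3) gives $\rho\ge\chi/2\ge1/\nu$. Considering $\{\tau<T\}$ and $\{\tau=T\}$ separately proves the claim. ∎

*Proof of Lemma 4.5.* Put
$$\phi_t=\frac{(r_t+R_n)^2+m_t^2}{\Delta^2}+\frac{2(t-t_2)^+}{t_3-t_2},\qquad P_j=e^{\varepsilon n/2}(\lambda')^{j-n}.$$
We show that for large $n$ and $1\le j\le n$,
$$p^j\ge P_j\quad\text{on }\{\phi\le2-j/n\}. \tag{C.2}$$
The case $j=n$ is the lemma.

On $\{\phi<2\}$ we have $t<t_3$ and $|r_t+R_n|\vee|m_t|\le2\Delta$. Lemma 4.3 gives $p^1\ge e^{\varepsilon n-C}(\lambda')^{-n}$ there. This proves (C.2) for $j=1$.

Assume (C.2) for some $j<n$. Fix a smooth $g:\mathbb R\to[0,1]$ with $g=0$ on $(-\infty,0]$ and $g=1$ on $[1,\infty)$. Put
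$$S=P_{j+1}^\nu\,g\big(n(2-\phi)-j\big),\qquad Y=S-w^{j+1}.$$
Then $Y_T<0$, and $\Lambda Y^+$ is of class (D) by (C.1).

On $\{Y>0\}$ we have $\phi<2-j/n$. There, $\phi$ and $\log\Lambda$ have drift $O(n)$ and volatility $O(1)$. Hence
$$\mathcal GS\le Cn^2P_{j+1}^\nu,$$
with $C$ independent of $j$ and $n$. On the same set, $p^j\ge P_j$ and $p^{j+1}<P_{j+1}=\lambda'P_j$. So (3.4) gives
$$\mathcal Gw^{j+1}\ge\nu k^jw^{j+1}\Big(\frac{p^j}{p^{j+1}}-\frac1\lambda\Big)\ge\nu\Big(1-\frac{\lambda'}\lambda\Big)k^jp^j(p^{j+1})^{\nu-1}\ge\nu\Big(1-\frac{\lambda'}\lambda\Big)\delta^\psi e^{(\psi-1)\varepsilon n/2}P_{j+1}^\nu .$$
For large $n$, uniformly in $j$, it follows that $\mathcal GY\le0$ on $\{Y>0\}$. Lemma A.1 gives $w^{j+1}\ge S$, which implies (C.2) for $j+1$. ∎

## References

[1] O. Vasicek, An equilibrium characterization of the term structure, *J. Financial Econ.* 5 (1977).

[2] D. Duffie and L. G. Epstein, Stochastic differential utility, *Econometrica* 60 (1992).

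[3] L. G. Epstein and S. E. Zin, Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework, *Econometrica* 57 (1989).

[4] Z. Feng, D. Tian and H. Zheng, Consumption-investment optimization with Epstein–Zin utility in unbounded non-Markovian markets, arXiv:2407.19995.

[5] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran and Y. P. Zhang, Newton's method and policy iterations for viscous Hamilton–Jacobi equations, arXiv:2611.15678.

[6] M. Herdegen, D. Hobson and J. Jerome, The infinite-horizon investment–consumption problem for Epstein–Zin stochastic differential utility. II, *Finance Stoch.* 27 (2023).

[7] J. Huh, Y. Kim and S. Jeong, Self-consistent adjoint policy iteration for constrained dynamic portfolio choice, arXiv:2608.17808.

[8] B. Kerimkulov, D. Šiška and Ł. Szpruch, Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions, *SIAM J. Control Optim.* 58 (2020).

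[9] H. Kraft, T. Seiferling and F. T. Seifried, Optimal consumption and investment with Epstein–Zin recursive utility, *Finance Stoch.* 21 (2017).

[10] W. Kuissi-Kamdem, Asset-liability management with Epstein–Zin utility under stochastic interest rate and unknown market price of risk, arXiv:2511.02158.

[11] J. Ma, G. Wang and J. Zhang, Convergence analysis for entropy-regularized control problems: a probabilistic approach, arXiv:2406.10959.

[12] A. Matoussi and H. Xing, Convex duality for Epstein–Zin stochastic differential utility, *Math. Finance* 28 (2018).

[13] H. U. Molla and J. Qiu, A policy iteration scheme for semilinear stochastic Hamilton–Jacobi–Bellman equations with exponential convergence, arXiv:2607.29024.

[14] M. L. Puterman and S. L. Brumelle, On the convergence of policy iteration in stationary dynamic programming, *Math. Oper. Res.* 4 (1979).

[15] Y. Sannikov, A continuous-time version of the principal–agent problem, *Rev. Econ. Stud.* 75 (2008).

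[16] M. Schroder and C. Skiadas, Optimal consumption and portfolio selection with stochastic differential utility, *J. Econ. Theory* 89 (1999).

[17] H. Xing, Consumption–investment optimization with Epstein–Zin utility in incomplete markets, *Finance Stoch.* 21 (2017).

[18] *Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients*, arXiv:2612.43583.
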